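# When Every Cost Function Explains the Data: A Dimension Threshold for a Class of Nonlinear Inverse Differential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what demonstrated trajectories reveal about the costs of a nonlinear Differential Game (DG) when no value function structure is postulated. We consider infinite-horizon input-affine games with $N\ge3$ players, independent input channels, at least $N+2$ inputs per player and small positive definite cross weights. The data are trajectory segments of a smooth exponentially stabilizing feedback, and they sweep out a manifold. Suppose that no player has an input direction tangent to this manifold. Then *every* smooth state cost with quadratic bounds has a stationary Feedback Nash Equilibrium (FNE) in continuous strategies that reproduces the states and controls exactly. This holds for any finite number of disjoint segments, together with a cost-independent neighborhood of them in the manifold. With smooth strategies, it holds for a uniformly dense set of costs. The manifold can have dimension up to $n-\max_i p_i$, where $n$ and $p_i$ are the state and input dimensions. This threshold is sharp: in any higher dimension, the data impose infinitely many linear constraints on the costs.

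## I. Introduction

An Inverse Differential Game (IDG) asks for cost functions whose equilibrium generates observed Ground Truth (GT) trajectories [2]. Karg, Varga and Hohmann [1] compute the set of all such costs for nonlinear games from the coupled Hamilton-Jacobi-Bellman (HJB) equations. They assume a unique FNE and known finite bases for the cost and value functions, and they find that the two bases must be aligned. The value function basis extends the strategies from the data to the whole state space. It is therefore unclear how much of the identified cost comes from the data and the equilibrium hypothesis, and how much from the basis. The answer also decides whether trajectories can refute a proposed game model, a question raised for open-loop games in [3].

Solution sets are known for several classes of linear-quadratic games with linear strategies [4]–[6], and distinct parameters can generate the same FNE trajectories [7]. In finite Markov games, one observed equilibrium leaves the rewards ambiguous [8], and unvisited states limit what imitation can guarantee [9]. Dana and Montrucchio [10] show that very general policies are equilibria for *some* payoffs. We ask whether given data are generated by an equilibrium for *all* costs.

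Such a statement resembles the folk theorems for repeated games [11], which use history-dependent strategies. A stationary FNE must instead solve the coupled HJB equations at every state. For scalar states, existence and multiplicity results are available [12], [13]. In higher dimensions, the HJB system is generically not hyperbolic and its Cauchy problem is ill posed [14]. We know of no earlier result that extends prescribed trajectories to an FNE of a prescribed multidimensional game.

We prove three results for the class of games described in the abstract.

1. Under a rank condition, a smooth solution of certain linear equations on the data yields a global FNE that reproduces the data near the given segments (Theorem 1).
2. If no player has an input direction tangent to the data, this applies to every cost simultaneously (Theorem 2). This is the main result.
3. Data of dimension greater than $n-p_i$ confine the cost of player $i$ to a set of infinite codimension (Theorem 3).

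Section III develops the main tool, which turns approximate HJB solutions into exact ones by adding fast oscillations. The oscillations and their iteration in stages come from the convex integration method of Nash, Kuiper and Gromov [15]–[17]. Enforcing behavior through continuation values that move along a hyperplane is an idea familiar from [11]. The scaling of Lyapunov functions is standard in inverse optimal design [18]. Section IV proves the theorems, and Section V gives an example.

## II. Problem Formulation

On an open neighborhood $\mathcal X\subset\mathbb R^n$ of the origin, consider
$$\dot x=f(x)+\sum_{i=1}^N G_i(x)u_i,\qquad u_i\in\mathbb R^{p_i}.\tag{1}$$
Player $i$ minimizes
$$\int_0^\infty Q_i(x)+\ell_i(u)\,dt,\qquad \ell_i(u)=\sum_{j=1}^N u_j^\top R_{ij}u_j.\tag{2}$$
Smooth means $C^\infty$, and $c,C$ denote positive constants that may change between occurrences. Let $\mathcal Q$ be the set of smooth $Q=(Q_1,\dots,Q_N)$ with $c|x|^2\le Q_i\le C|x|^2$ for some $c,C$.

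**Assumption 1.** We have $N\ge3$ and $p_i\ge N+2$ for all $i$. The functions $f$ and $G=[G_1\ \cdots\ G_N]$ are smooth, and $|f|\le C|x|$. The matrix $G$ has full column rank, and $G$ and its pseudoinverse $G^+$ are bounded.

**Assumption 2.** The symmetric weights satisfy $0\prec R_{ij}\prec R_{jj}/(2(N-1))$ for $i\ne j$.

**Assumption 3.** The GT trajectories are generated by a smooth feedback $u=\pi(x)$, with closed loop $F^*=f+G\pi$. There is a smooth proper function $W:\mathcal X\to[0,c_0)$, where $0<c_0\le\infty$, such that
$$c|x|^2\le W\le C|x|^2,\qquad |\pi|+|\nabla W|\le C|x|,\qquad \nabla W\cdot F^*\le-c|x|^2 .$$

The feedback $\pi$ may be an FNE of some game, but it need not be.

After a linear change of each input, $R_{jj}=\frac12I$. Put $S_{ij}=2R_{ij}$, and fix $\theta<\frac12$ with $S_{ij}\preceq\frac{\theta}{N-1}I$ for $i\neq j$. For $P\in\mathbb R^{N\times n}$ with rows $P_i^\top$, define
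$$\mu_i=-G_i^\top P_i,\qquad F=f+G\mu,\qquad H_i(x,P)=-P_i\cdot F-\ell_i(\mu).$$
The coupled HJB equations for $V=(V_1,\dots,V_N)$ are
$$H(x,DV(x))=Q(x).\tag{3}$$
We often omit the argument $x$.

**Definition 1.** A $C^1$ solution $V$ of (3) on $\mathcal X$ is *regular* if $c|x|^2\le V_i\le C|x|^2$ and every set $\{V_1\le V_1(x_0)\}$, $x_0\in\mathcal X$, is compact. The continuous strategies $\mu_i=-G_i^\top\nabla V_i$ are then called a *regular FNE*.

Continuous feedbacks need not have unique trajectories. The equilibrium property nevertheless holds for all of them.

**Lemma 1.** For a regular FNE, every closed-loop solution from $x_0\in\mathcal X$ exists for all positive times, tends to zero exponentially and costs player $i$ exactly $V_i(x_0)$. No unilateral deviation with a trajectory in $\mathcal X$ costs less.

*Proof.* If player $i$ uses $u_i$ and the others use their feedbacks, (3) gives
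$$\tfrac{d}{dt}V_i+Q_i+\ell_i=\tfrac12|u_i-\mu_i(x)|^2 .$$
Without deviation, $\dot V_1\le-cV_1$. The solution thus stays in a compact set and decays exponentially, and integration gives its cost. A deviation of finite cost has $\liminf_{t\to\infty}|x(t)|=0$, so integration shows that it costs at least $V_i(x_0)$. ∎

The data are described by a smooth embedded submanifold $E\subset\mathcal X\setminus\{0\}$ of dimension $k$, to which $F^*$ is tangent. Let $\Gamma\subset E$ be a union of finitely many pairwise disjoint GT trajectory segments, each over a compact time interval. The case $k=1$ describes finitely many demonstrations. In general, each segment belongs to a family of demonstrations with $k-1$ parameters.

**Definition 2.** A cost $(Q,R)$ *explains* $Z\subset E$ if it has a regular FNE $\mu$ with the following properties:

- $\mu=\pi$ on $Z$.
- Each GT segment in $Z$ is, on its time interval, the only closed-loop solution from its initial state.

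**Problem 1 (IDG Problem without Value Function Structures).** Determine the solution set $\mathcal S_R(Z)=\{Q\in\mathcal Q:(Q,R)\text{ explains }Z\}$.

## III. Exact Solutions of the Coupled Hamilton-Jacobi-Bellman Equations

This section shows how a residual $H(DV)-Q$ can be removed by an arbitrarily small uniform change of $V$. Assumptions 1–3 are in force from now on.

### A. Structure of the Coupled Hamiltonians

For $\xi\in\mathbb R^n$ write $\xi_j=G_j^\top\xi$. Let $\Pi_j$ be the $j$th block row of $G^+$, so that $\Pi_jG_j=I$ and $\Pi_jG_l=0$ for $l\ne j$. Put $c_{ij}=G_j^\top P_i+S_{ij}\mu_j$, and note that $c_{jj}=0$. For $v\in\mathbb R^N$, direct expansion gives
$$H(P+v\xi^\top)=H(P)+M(\xi)v+B(v,\xi),\tag{4}$$
where
$$M(\xi)_{ij}=c_{ij}\cdot\xi_j-\delta_{ij}\,\xi\cdot F,\qquad B_i(v,\xi)=\sum_j\Big(v_iv_j|\xi_j|^2-\tfrac12v_j^2\,\xi_j^\top S_{ij}\xi_j\Big).$$
For a unit vector $\nu\in\mathbb R^N$, let $J(\nu)\in\mathbb R^{N\times n}$ be the gradient of $\nu\cdot H$ with respect to $P$. Then $J(\nu)\xi=M(\xi)^\top\nu$, and the rows of $J(\nu)$ are
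$$J_j=-\nu_jF+G_j\gamma_j,\qquad \gamma_j=\sum_i\nu_ic_{ij}.\tag{5}$$

Fix $\vartheta\in(\theta,\frac12)$. With $\nu_i^\pm$ denoting positive and negative parts, define the closed cones
$$\mathcal B=\Big\{b\in\mathbb R^N_{\ge0}:\min_ib_i\ge\vartheta\max_ib_i\Big\},\qquad \mathcal D=\Big\{\nu:\sum_i\nu_i^+\le\theta\sum_i\nu_i^-\Big\}.$$
The cone $\mathcal B$ is convex, and $\nu\cdot b<0$ for nonzero $\nu\in\mathcal D$ and nonzero $b\in\mathcal B$. Write $\mathbf 1=(1,\dots,1)^\top$. Since $0\preceq S_{ij}\preceq I$,
$$\tfrac12|G^\top\xi|^2\le B_i(\mathbf 1,\xi)\le|G^\top\xi|^2.\tag{6}$$
Hence $B(\mathbf 1,\xi)\in\operatorname{int}\mathcal B$ whenever $G^\top\xi\ne0$.

Finally, put $S_j(\nu)=\sum_i\nu_iS_{ij}$. On pairs of unit vectors, define the continuous function
$$\varphi(\lambda,\nu)=\min_j\ \min_{v\perp\lambda,\ |v|=1}\ \max_{z\in\mathbb R^{p_j},\ |z|=1}\Big(v_j\,\nu\cdot v-\tfrac12v_j^2\,z^\top S_j(\nu)z\Big).$$

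**Lemma 2.** For unit vectors $\lambda,\nu$, the following hold.

(a) $\varphi(\lambda,\nu)<0$ if $\lambda\ne\pm\nu$ or $\nu\notin\mathcal D$.

(b) $\min_iH_i(x,P)\le C|P|\,|J(\nu)|$, with $C$ independent of $x,P,\nu$.

(c) If $\operatorname{im}J(\nu)\subset\mathbb R\nu$, then $\gamma_j=0$ for all $j$.

*Proof.* (a) Let $\lambda\ne\pm\nu$. Since $N\ge3$, some coordinate vector $e_j$ lies outside the span of $\lambda$ and $\nu$. Choose $v\perp\lambda$ with $v_j=1$ and $\nu\cdot v$ sufficiently negative, and normalize it.

Now let $\lambda=\pm\nu$ and $\nu\notin\mathcal D$. Some $j$ satisfies $\nu_j^+>\frac{\theta}{N-1}\sum_{i\ne j}\nu_i^-$, since otherwise summation would give $\nu\in\mathcal D$. Thus $S_j(\nu)\succ0$. If $\nu=e_j$, replace $j$ by any other index, for which positivity follows from Assumption 2. Then $\nu$ is not parallel to $e_j$, and any unit $v\perp\nu$ with $v_j\ne0$ gives a negative value.

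(b) Choose $i$ with $|\nu_i|\ge N^{-1/2}$ and put $z=\gamma_i/\nu_i$. By (5), $F=G_iz-J_i/\nu_i$. Therefore
$$H_i\le\mu_i\cdot z-\tfrac12|\mu_i|^2+C|P||J|\le\tfrac12|z|^2+C|P||J|.$$
Applying $\Pi_i$ to $J_j$ for $j\ne i$ gives $|\nu_jz|\le C|J|$. Consequently,
$$|z|^2=\nu_i^{-1}\sum_{j\ne i}c_{ji}\cdot(\nu_jz)\le C|P||J|.$$

(c) By (5), there is a vector $a$ with $G_j\gamma_j=\nu_ja$ for all $j$. If two entries of $\nu$ are nonzero, the independence of the input channels gives $a=0$. If $\nu=\pm e_i$, then $\gamma_j=0$ for $j\ne i$, and $\gamma_i=\pm c_{ii}=0$. ∎

### B. Deformation of a Differential Inequality

The next lemma keeps the derivative of a function inside a moving set. It needs a condition only at boundary points where the set is not expanding.

**Lemma 3.** Let $\Omega\subset\mathbb R^n$ be open. Let $\rho(x,t,P)$ be a polynomial in $P$ whose coefficients and their $t$-derivatives are continuous on $\Omega\times[0,1]$. Suppose that $\{\rho\le0\}$ is compact over compact subsets of $\Omega$. Suppose also that at each point with $\rho=0$ and $\rho_t\ge0$ there are $v,\xi$ with
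$$\rho_P\xi\ne0,\qquad v\cdot\rho_P\xi=0,\qquad \rho_{PP}[v\xi^\top,v\xi^\top]<0.\tag{7}$$
Let $V\in C^1(\Omega;\mathbb R^N)$ satisfy $\rho(x,0,DV)<0$. Then for every continuous $\varepsilon:\Omega\to(0,\infty)$ there is a $C^1$ function $V'$ with $\rho(x,1,DV')<0$ and $|V'-V|<\varepsilon$.

*Proof.* Take a partition of unity with compact supports, subordinate to a locally finite cover by relatively compact open sets. We raise $t$ by one member $\omega$ of the partition at a time. Let $\tau$ be the sum of the preceding members, let $O\supset\operatorname{supp}\omega$ be the corresponding open set, and put
$$\rho^s(x,P)=\rho(x,\tau(x)+s\omega(x),P).$$
It suffices to pass from $s=0$ to $s=1$ by an arbitrarily small uniform change supported in $O$.

Let $\mathcal K$ be the compact set of $(x,s,P)$ with $x\in\operatorname{supp}\omega$ and $\rho^s\le0$. Let $\Sigma\subset\mathcal K$ be the subset where $\rho^s=0$ and $\rho_t\ge0$.

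Near a point of $\Sigma$, keep $\xi$ from (7) fixed and put $g=\rho^s_P\xi\ne0$ and $w=g/|g|^2$. Projecting and rescaling $v$ gives a continuous $v\perp g$ with $\rho^s_{PP}[v\xi^\top,v\xi^\top]=-2$. Since $2\cos^2\phi-\cos2\phi=1$, Taylor's formula gives, locally uniformly,
$$\rho^s\Big(x,P+\big(\sqrt2\,a\,v\cos\phi+a^2w\cos2\phi\big)\xi^\top\Big)=\rho^s(x,P)-a^2+O(a^3).\tag{8}$$
Choose finitely many continuous cutoffs $0\le\chi_\alpha\le1$, compactly supported in such neighborhoods over $O$, so that the interiors of the sets $\{\chi_\alpha=1\}$ cover $\Sigma$. There are an open neighborhood $\mathcal U$ of $\Sigma$ and $r_0>0$ such that each ball of radius $r_0$ centered in $\mathcal U$ lies in one of these sets.

Fix $s$ and a $C^1$ function $U$ with $\rho^s(x,DU)<0$. For one index $\alpha$, put $a_\alpha=\delta\chi_\alpha$ and evaluate $\sqrt2a_\alpha v$ and $a_\alpha^2w$ at $(x,s,DU(x))$. Approximate these continuous functions uniformly by smooth functions $A_1,A_2$ with compact support in $O$. Add to $U$ the oscillation
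$$\frac{A_1(x)}{m}\sin(m\,\xi\cdot x)+\frac{A_2(x)}{2m}\sin(2m\,\xi\cdot x).$$
For large $m$ it is uniformly small, and its derivative is arbitrarily close to the increment in (8).

Do this successively for all $\alpha$, always using the current function, and call the result $U'$. We can fix $\delta>0$, independently of $U$ and $s$, so that the cubic errors are at most $a_\alpha^2/2$ and the changes of the derivative sum to less than $r_0$. The approximation errors are absorbed by the strict negativity of $\rho^s(x,DU)$ on $\overline O$. Thus
$$\rho^s(x,DU')<-\tfrac12\sum_\alpha a_\alpha^2 .$$
If $(x,s,DU'(x))\in\mathcal U$, then some $a_\alpha(x)$ equals $\delta$. Over $\operatorname{supp}\omega$, the new derivative therefore lies in the compact set
$$\mathcal K\setminus\big(\mathcal U\cap\{\rho^s>-\delta^2/2\}\big).$$
This set misses $\Sigma$, so $\min(\rho^s,\rho_t)\le-c$ on it. By uniform continuity, there is $h>0$, independent of $U$ and $s$, such that $\rho^{s'}(x,DU')<0$ for $s\le s'\le\min(s+h,1)$. Finitely many repetitions reach $s=1$. ∎

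### C. Removal of the Residual

We can remove large residuals that lie in $\mathcal B$. Where the players influence each other sufficiently, we can also remove small residuals of any direction.

**Lemma 4.** Let $V\in C^1(\mathcal X;\mathbb R^N)$, let $Q$ be continuous, and put $b=H(DV)-Q$ and $\Omega=\{b\ne0\}$. Assume one of the following.

(a) On $\mathcal X$, we have $b\in\mathcal B$ and $|DV|^2+|b|\le\Lambda\min_iQ_i$ for a constant $\Lambda$.

(b) On $\Omega$, we have $|b|\le\delta_0$ and $\operatorname{dist}((x,DV),\mathcal K)\le\delta_0$. Here $\mathcal K$ is a compact set of pairs $(x,P)$ on which $\operatorname{im}J(\nu)\not\subset\mathbb R\nu$ for all unit $\nu$. The constant $\delta_0>0$ is sufficiently small, depending only on $\mathcal K$ and $H$.

Then there is a constant $L$ with the following property. For every continuous $\varepsilon>0$ on $\Omega$, equation (3) has a solution $V'\in C^1(\mathcal X;\mathbb R^N)$ with
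$$V'=V\text{ off }\Omega,\qquad |V'-V|\le\varepsilon\text{ on }\Omega,\qquad |DV'-DV|\le L\sqrt{|b|}.$$

*Proof.* The constant $\eta\in(0,1]$ will be chosen small. Put $L=2\sqrt2\,e^{3/\eta}$ and $\tau_m=(1+L)^{-2m}$. We may assume $\varepsilon\le\operatorname{dist}(x,\mathcal X\setminus\Omega)^2$. Starting from $V^0=V$, we construct $V^m\in C^1(\Omega;\mathbb R^N)$ with
$$|H(DV^m)-Q-\tau_mb|\le\tfrac\eta4\tau_m|b|,\tag{9}$$
$$|DV^{m+1}-DV^m|\le\tfrac L2\sqrt{\tau_m|b|},\qquad |V^{m+1}-V^m|\le2^{-m-1}\varepsilon.\tag{10}$$
The limit $V'$ solves (3) on $\Omega$ and satisfies the stated bounds. These bounds show that $V'-V$, extended by zero, is $C^1$ on $\mathcal X$ with zero derivative off $\Omega$. It remains to construct $V^{m+1}$.

*Step 1: The moving set.* Put
$$\beta=\tau_m|b|,\qquad \sigma=\tfrac\eta8\tau_{m+1}|b|,\qquad d=H(DV^m)-Q-\tau_{m+1}b,$$
so that $|d|\le2\beta$. With $q=P-DV^m$ and $y=H(P)-H(DV^m)+td$, define
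$$\rho=\frac{|y|^2}{\sigma^2}+e^{-6t/\eta}\Big(1+\frac{|q|^2}{\beta}\Big)-2 .$$
Then $\rho(x,0,DV^m)=-1$. The inequality $\rho(x,1,DV^{m+1})<0$ implies (9) for $m+1$ and the derivative bound in (10). Hence it suffices to verify (7) and apply Lemma 3.

Consider a point with $\rho=0$ and $\rho_t\ge0$. There $y\cdot d>0$. Put
$$\nu=y/|y|,\qquad h=2|y|/\sigma^2,\qquad \kappa=e^{-6t/\eta}/(\beta h).$$
The inequality $\rho_t\ge0$ reads $\nu\cdot d\ge(6/\eta)\kappa(\beta+|q|^2)$. Together with (9), it gives
$$\kappa(\beta+|q|^2)\le\tfrac{\eta\beta}3,\qquad \kappa|q|\le\tfrac{\eta\sqrt\beta}6,\qquad \nu\cdot b\ge-\eta|b|.\tag{11}$$
Moreover, $\rho_P=h(J(\nu)+2\kappa q)$.

*Step 2: A suitable vector in the image of $\rho_P$.* We claim that $\operatorname{im}\rho_P$ contains a unit vector $\lambda$ with $\varphi(\lambda,\nu)\le-c_1$, where $c_1>0$ is independent of small $\eta$.

In case (a), the last inequality in (11) confines $\nu$ to a fixed compact set disjoint from $\mathcal D$. By Lemma 2(a), it is enough to show $\rho_P\ne0$. We have $H(P)=Q+\tau_{m+1}b+(1-t)d+y$. Hence $H_i(P)\ge Q_i-\eta|b|/2\ge\frac12\min_lQ_l$ if $\eta\Lambda\le1$.

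If $\rho_P=0$, then $J(\nu)=-2\kappa q$, and Lemma 2(b) and (11) give
$$\min_iQ_i\le C\kappa|q|\big(|q|+|DV^m|\big)\le C\eta\big(|b|+\sqrt\beta\,|DV^m|\big).$$
Here $\sqrt\beta\,|DV^m|\le\sqrt{|b|}\,|DV|+|b|$. This is clear for $m=0$, and for $m\ge1$ it follows from (10) and $L\sqrt{\tau_m}\le1$. Thus $\min_iQ_i\le C\eta\Lambda\min_iQ_i$. Since $\min_iQ_i>0$ on $\Omega$, this is impossible for small $\eta$.

In case (b), compactness gives a neighborhood of $\mathcal K$ and $c>0$ with the following property. On this neighborhood, each matrix within distance $c$ of $J(\nu)$ has a unit vector in its image at distance at least $c$ from $\mathbb R\nu$. Lemma 2(a) supplies $c_1$ for such pairs. We have $|P-DV|\le L\sqrt{\delta_0}$ and $2\kappa|q|\le\sqrt{\delta_0}$. The claim follows once $\delta_0$ is chosen small after $\eta$.

*Step 3: The direction of oscillation.* Let $j$ and $v$ attain $\varphi(\lambda,\nu)$. Since $p_j\ge N+2$, there is a unit vector $z\in\mathbb R^{p_j}$ such that $\xi=\Pi_j^\top z$ satisfies the $N+1$ linear conditions
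$$\xi\cdot F=0,\qquad c_{ij}\cdot z=0\quad(i\ne j),\qquad v\cdot q\xi=0 .$$
Then $M(\xi)=0$ and $v\cdot\rho_P\xi=0$. By (4) and (11),
$$\rho_{PP}[v\xi^\top,v\xi^\top]=2h\big(\nu\cdot B(v,\xi)+\kappa|\xi|^2\big)\le2h(-c_1+C\eta)<0$$
for small $\eta$. Choose $\zeta$ with $\rho_P\zeta=\lambda$. Since $v\perp\lambda$, replacing $\xi$ by $\xi+s\zeta$ for a suitable small $s$ gives all three conditions in (7). ∎

## IV. Solution Sets of the Inverse Differential Game

If a cost explains $Z$, the value functions of the corresponding FNE satisfy on $Z$ the linear *data equations*
$$G_i^\top\nabla U_i=-\pi_i,\qquad \nabla U_i\cdot F^*=-Q_i-\ell_i(\pi).\tag{12}$$
We first show that, under a rank condition, the equilibrium hypothesis imposes nothing further near $\Gamma$. We then determine when (12) restricts the cost.

Write $\mathcal N_x=(T_xE)^\perp$. Since $W$ decreases strictly along $F^*$, the segments of $\Gamma$ have disjoint flow boxes with coordinates $(W,y',y'')$. Here $y=(y',y'')\in\mathbb R^{k-1}\times\mathbb R^{n-k}$ is constant along $F^*$, the segment lies in $\{y=0\}$, and $E$ is given by $y''=0$. The gradients $\nabla y''_a$ form a basis of $\mathcal N_x$. We shrink the boxes when needed.

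### A. Extension from the Data to a Feedback Nash Equilibrium

**Definition 3.** A linear family of $N\times N$ matrices $M(\xi)$, $\xi\in\mathcal N_x$, satisfies the *rank condition* if it contains an invertible matrix and $\xi\mapsto M(\xi)\mathbf 1$ maps onto $\mathbb R^N$.

A large multiple of $\mathbf 1W$ has its residual in $\mathcal B$. However, (12) prescribes how fast the values decrease along the data. We therefore first make $W$ constant there.

**Lemma 5.** Suppose that $G^\top$ has rank at least three on $\mathcal N_x$ for $x\in\Gamma$. Let $\xi^0$ be a smooth normal field on $E$ near $\Gamma$, with $G^\top\xi^0\ne0$ on $\Gamma$. Then every neighborhood of $\Gamma$ in $E$ contains a compact neighborhood $Z$ that admits a smooth function $\widetilde W:\mathcal X\to[0,c_0)$ with these properties:

1. It is positive off the origin and equals $W$ outside a compact subset of $\mathcal X\setminus\{0\}$.
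2. It is locally constant on $Z$. There, $G^\top\xi\ne0$ for each $\xi$ on the segment from $\xi^0$ to $\nabla\widetilde W$.
3. The derivative $\nabla\widetilde W\cdot F^*$ vanishes on $Z$ and is negative off $Z\cup\{0\}$.

*Proof.* Work in one flow box. Choose a compact interval $I$ containing the values of $W$ on the segment in its interior. Take it so short that the arc $Z_0=\{W\in I,\ y=0\}$ lies in the given neighborhood and the hypotheses hold on it.

For a constant $\alpha\in\mathbb R^{n-k}$, put $\xi^1=\nabla(\alpha\cdot y'')$. Consider the equation $G^\top(\xi^1+s\xi^0)=0$ in the variables $(x,s,\alpha)\in Z_0\times\mathbb R\times\mathbb R^{n-k}$. Its solutions lie locally in submanifolds of codimension three. Their projection to the $\alpha$-space therefore has measure zero. Fix $\alpha$ outside this projection.

By compactness, the segment from $\xi^0$ to $\xi^1$ avoids $\ker G^\top$ on
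$$Z=\{W\in I,\ |y'|\le r_0,\ y''=0\}$$
for small $r_0>0$. The same then holds with any positive multiple of $\xi^1$.

Choose a smooth nondecreasing function $g(W)$ that is the identity near both ends of the box and has $g'=0$ exactly on $I$. Choose smooth cutoffs $\chi(y)$ and $\chi_1(W)$ with values in $[0,1]$ and compact support in the box coordinates. Require $\chi=1$ exactly on $\{|y'|\le r_0,\ y''=0\}$, and $\chi_1=1$ near $I$. Put
$$\widetilde W=W+\chi(y)\big(g(W)-W+\epsilon\,\chi_1(W)\,\alpha\cdot y''\big).$$
On $Z$, this function is constant and has gradient $\epsilon\xi^1$. Furthermore,
$$\partial_W\widetilde W=1-\chi+\chi g'+\epsilon\chi\chi_1'\,\alpha\cdot y''.$$
The sum $1-\chi+\chi g'$ is positive off $Z$ and bounded away from zero where $\chi_1'\ne0$. For small $\epsilon>0$, property 3 follows. Monotonicity in $W$ also shows that $\widetilde W$ stays within the range of $W$ on the box, which gives property 1. ∎

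**Lemma 6.** Let $\xi^0$ and $Z$ be as in Lemma 5, and let $Q\in\mathcal Q$. Let $U$ be smooth near $Z$ and satisfy (12) on $E$ near $Z$. Suppose that at each $x\in Z$, with $M$ evaluated at $(x,DU(x))$, we have $M(\xi^0)\mathbf 1\in\mathcal B$ and $M(\zeta)$ is invertible for some $\zeta\in\mathcal N_x$.

Then $(Q,R)$ explains $Z$. Moreover, for each $\epsilon>0$ there is $Q^\epsilon\in\mathcal Q$ with $\sup|Q^\epsilon-Q|\le\epsilon$ such that $(Q^\epsilon,R)$ explains $Z$ with smooth value functions and strategies.

*Proof.* Write $r(x)=\operatorname{dist}(x,Z)$.

*Step 1: Accuracy near the data.* By (12), $H(DU)-Q$ vanishes on $E$ near $Z$. Add to $U$ the term $\frac12\sum_{a,l}A_{al}y''_ay''_l$, where $A_{al}=A_{la}$ are smooth $\mathbb R^N$-valued functions on $E$. This preserves $DU$ on $E$. With $M_a=M(\nabla y''_a)$, it changes $H(DU)$ by
$$\sum_ly''_l\sum_aM_aA_{al}+O(|y''|^2).$$

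The map $A\mapsto(\sum_aM_aA_{al})_l$ is onto. Indeed, at a given point, a linear change of $y''$ makes $M_1$ invertible. Set $A_{al}=0$ for $a,l>1$, solve for $A_{1l}$ with $l>1$, and then solve for $A_{11}$. The pseudoinverse thus gives a smooth choice of $A$ for which
$$H(DU)-Q=O(r^2)\quad\text{near }Z.\tag{13}$$
Cut $U$ off, without changing it near $Z$, so that it has compact support in $\mathcal X\setminus\{0\}$.

Let $\mathcal K$ be the graph of $DU$ over $Z$. On $\mathcal K$ we have $F=F^*\perp\zeta$, so the nonzero vector $M(\zeta)^\top\nu$ has entries $\gamma_j\cdot\zeta_j$. By Lemma 2(c), $\mathcal K$ meets the requirement of Lemma 4(b). Let $\delta_0$ be the corresponding constant.

*Step 2: The residual away from the data.* We show that $U+K\mathbf 1\widetilde W$ has residual in $\mathcal B$ on all of $\mathcal X$ for large $K$. Put
$$a=|G^\top\nabla\widetilde W|,\qquad z=-\nabla\widetilde W\cdot F^*\ge0,\qquad T=Kz+K^2a^2 .$$
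Lemma 5 and Assumption 3 give $T\ge cK|x|^2$ for $K\ge1$. By (4), the residual equals
$$Kz\mathbf 1+K^2B(\mathbf 1,\nabla\widetilde W)+O(Ka|x|+|x|^2).$$
By (6), the first two terms sum to a vector with entries in $[T/2,T]$. The error is $O(K^{-1/2}T)$. Since $\vartheta<\frac12$, the claim follows.

*Step 3: Interpolation.* Let $Y$ be a smooth function near $Z$ with $Y=0$ and $\nabla Y=\xi^0$ on $E$. Let $w_0$ denote the locally constant value of $\widetilde W$ on $Z$. For $\delta>0$, choose smooth functions $0\le\psi_1,\psi_2\le1$ with
$$\psi_2=1\text{ near }Z,\qquad \psi_1=1\text{ on }\operatorname{supp}\psi_2,\qquad \operatorname{supp}\psi_1\subset\{r<\delta\},\qquad r|\nabla\psi_l|\le\delta .$$
They are obtained by mollifying slowly varying functions of $\log r$. Define
$$V=U+K\mathbf 1\big(\widetilde W-\psi_1(\widetilde W-w_0)+(\psi_1-\psi_2)Y\big),$$
and put $b=H(DV)-Q$ and $s=K(1-\psi_2)$. Step 2 gives $b\in\mathcal B$ where $r\ge\delta$.

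If $r(x)<\delta$ and $\bar x\in Z$ is a nearest point, then
$$DV(x)=DU(\bar x)+\mathbf 1\xi^\top+O(K\delta),\qquad \xi=K\big((1-\psi_1)\nabla\widetilde W(\bar x)+(\psi_1-\psi_2)\xi^0(\bar x)\big).$$
For fixed $K$, it follows that
$$b(x)=M(\xi)\mathbf 1+B(\mathbf 1,\xi)+O(\delta),\tag{14}$$
with $M$ and $B$ evaluated at $\bar x$. There are two cases.

- If $\psi_2=0$, Lemma 5 gives $|G^\top\xi|\ge cK$. The quadratic term dominates, and the main part of (14) lies in $\operatorname{int}\mathcal B$ for large $K$.
- If $\psi_2>0$, then $\xi=s\xi^0$. The main part is $sM(\xi^0)\mathbf 1+s^2B(\mathbf 1,\xi^0)$, which lies in $\operatorname{int}\mathcal B$ for every $s>0$.

Fix a large $K$, then a small $s_0\in(0,K/2)$, and then a small $\delta$. By compactness, $b\in\mathcal B$ on $\{s\ge s_0\}$. On $\{s\le2s_0\}$, both $|b|$ and the distance of $(x,DV)$ from $\mathcal K$ are at most $\delta_0$.

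*Step 4: The exact equilibrium.* Let $\omega$ be a continuous function of $s$ with values in $[0,1]$, equal to zero for $s\le s_0$ and to one for $s\ge2s_0$. Apply Lemma 4(b) to $V$ and the cost $Q+\omega b$, for which the residual is $(1-\omega)b$. This gives $V'$ with $H(DV')=Q+\omega b$.

Now $\omega b\in\mathcal B$ everywhere, and $|DV'|^2+|\omega b|\le C|x|^2$. Lemma 4(a) therefore gives a solution $V''$ of (3) on $\mathcal X$.

We can require $|V''-V|\le\min(1,|x|^2,c_0-W)$. Outside a fixed compact subset of $\mathcal X\setminus\{0\}$, we have $V=K\mathbf 1W$. On that subset, $V_i/K=\widetilde W+O(K^{-1}+\delta)$. Thus, for large $K$ and small $\delta$, the functions $V''_i$ have quadratic bounds. Also, $V''_1<Kc_0$ and $V''_1\to Kc_0$ as $W\to c_0$. Since $W$ is proper, $V''$ is regular.

Near $Z$ we have $DV=DU$ and $\omega=0$. Lemma 4 and (13) give $|DV''-DU|\le Cr$ there. By (12), the resulting FNE satisfies
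$$|\mu(x)-\pi(x)|\le Cr(x)\quad\text{near }Z.$$
In particular, $\mu=\pi$ on $Z$. Let $x^*(t)$ be a GT segment in $Z$, and let $x(t)$ be any closed-loop solution with the same initial state. As long as they are close, $|\dot x-\dot x^*|\le C|x-x^*|$, because $r(x)\le|x-x^*|$. Gronwall's inequality gives $x=x^*$. Hence $(Q,R)$ explains $Z$.

*Step 5: Smooth strategies.* Choose a continuous cutoff $0\le\omega'\le1$ that equals one near the origin. Take its support in a ball on which $V=K\mathbf 1W$, $\omega=1$ and $|b|\le\epsilon/2$. In the second application of Lemma 4, use the cost $Q+\omega'b$. The resulting $V''$ equals $V$ near the origin.

Near $Z$, the difference $V''-V$ is $O(r^2)$ with derivative $O(r)$. Cutting it off in a sufficiently thin neighborhood of $Z$ is therefore an arbitrarily small $C^1$ change. Next, approximate this difference in the fine $C^1$ topology by a smooth function that vanishes near $Z\cup\{0\}$. We obtain a smooth $V^\epsilon$ that equals $V$ near $Z\cup\{0\}$.

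Put $Q^\epsilon=H(DV^\epsilon)$. For sufficiently accurate approximations, $Q^\epsilon\in\mathcal Q$, $|Q^\epsilon-Q|\le\epsilon$, and $V^\epsilon$ is regular. Its smooth strategies equal $\pi$ on $Z$. ∎

**Theorem 1.** Let Assumptions 1–3 hold, and let $Q\in\mathcal Q$. Suppose that a smooth $U$ solves (12) on $E$ near $\Gamma$, and that $M$, evaluated at $(x,DU(x))$, satisfies the rank condition on $\Gamma$. Then $(Q,R)$ explains a neighborhood of $\Gamma$ in $E$.

*Proof.* The rank condition is open. It gives a smooth normal field $\xi^0$ near $\Gamma$ with $M(\xi^0)\mathbf 1=\mathbf 1$. For normal $\xi$, the matrix $M(\xi)$ depends only on $G^\top\xi$. Hence $G^\top\xi^0\ne0$, and $G^\top$ has rank at least $N\ge3$ on $\mathcal N_x$. Lemmas 5 and 6 apply. ∎

### B. Data That Every Cost Function Explains

We call the data *transversal* if
$$T_xE\cap\operatorname{im}G_i(x)=\{0\}\qquad\text{for all }x\in\Gamma\text{ and all }i.\tag{15}$$
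This means that every unilateral change of control points out of $E$. Equivalently, $G_i^\top$ maps $\mathcal N_x$ onto $\mathbb R^{p_i}$.

Under (15), we can add to any smooth function a term linear in $y''$ so that $G_i^\top\nabla$ of the sum takes prescribed smooth values on $E$. We use the correction given by the pseudoinverse. It vanishes on $E$, and its gradient vanishes wherever the prescription was already met.

The next lemma provides a solution of the homogeneous data equations that enforces the rank condition independently of the cost.

**Lemma 7.** Under (15), there is a smooth $\mathbb R^N$-valued function $w$ near $\Gamma$ with $\nabla w_i\cdot F^*=0$ and $G_i^\top\nabla w_i=0$ on $E$, such that the family
$$M^w(\xi)_{ij}=\nabla w_i\cdot G_j\xi_j$$
satisfies the rank condition on $\Gamma$.

*Proof.* Work in one flow box. For $a_i\in\mathbb R^{n-1}$, correct the function $a_i\cdot y$ as above so that $G_i^\top\nabla w_i=0$ on $E$. Both homogeneous equations then hold, and $w$ depends linearly on $a=(a_1,\dots,a_N)$. At each $x\in\Gamma$, the gradient $\nabla w_i(x)$ ranges over all vectors orthogonal to $\mathbb RF^*+\operatorname{im}G_i$. Indeed, each such vector is the gradient of some $a_i\cdot y$ at $x$, and it needs no correction there.

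Fix $x\in\Gamma$. Choose $\zeta^0,\dots,\zeta^N\in\mathcal N_x$ so that, for each $j$, the vectors $\zeta^0_j,\dots,\zeta^N_j$ are independent modulo $\mathbb R\Pi_jF^*$. A generic choice works, by (15) and $p_j\ge N+2$. Applying the $\Pi_j$ shows that the vectors $G_j\zeta^l_j$, with $j\ne i$ and $0\le l\le N$, are independent modulo $\mathbb RF^*+\operatorname{im}G_i$. Therefore
$$a\mapsto\big(M^w(\zeta^0),\dots,M^w(\zeta^N)\big)$$
maps onto the tuples of matrices with zero diagonal. After the $\zeta^l$ are extended to smooth normal fields, this remains true near $x$.

The tuples in which all matrices are singular form an algebraic set of codimension at least two. So do the tuples for which the $N+1$ vectors $M^w(\zeta^l)\mathbf 1$ fail to span $\mathbb R^N$. Hence the pairs $(x,a)$ violating the rank condition lie locally in finitely many submanifolds of codimension at least two. Since $\Gamma$ is one-dimensional, their projection to the $a$-space has measure zero. Almost every $a$ works. ∎

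We can now prove the main result.

**Theorem 2.** Let Assumptions 1 and 3 hold, fix the weights $R_{ii}\succ0$, and let the data be transversal. Then there is a neighborhood $Z$ of $\Gamma$ in $E$ such that
$$\mathcal S_R(Z)=\mathcal Q$$
for all cross weights satisfying Assumption 2. For each such $R$, the costs that explain $Z$ with smooth value functions and strategies are dense in $\mathcal Q$ with respect to uniform convergence on $\mathcal X$.

*Proof.* Take $w$ from Lemma 7 and a smooth normal field $\xi^0$ near $\Gamma$ with $M^w(\xi^0)\mathbf 1=\mathbf 1$. Lemma 5 gives a compact neighborhood $Z$ on which this identity and the rank condition for $M^w$ hold. These choices involve neither $Q$ nor the cross weights.

Let $Q$ and $R$ be given. Solve the second equation of (12) on $E$ by integrating along $F^*$ in the flow boxes. By (15), the solution has a smooth extension $U^0$ that also satisfies the first equation on $E$.

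For every constant $\Lambda$, the function $U=U^0+\Lambda w$ satisfies (12). Uniformly for $x\in Z$ and bounded $\xi\in\mathcal N_x$, its matrices satisfy
$$M(\xi)=\Lambda M^w(\xi)+O(1).$$
For large $\Lambda$, this family contains an invertible matrix at every point of $Z$, and $M(\xi^0)\mathbf 1=\Lambda\mathbf 1+O(1)\in\mathcal B$. Lemma 6 proves both statements. ∎

**Remark 1.** Transversality is typical up to the threshold. Suppose that $F^*\notin\operatorname{im}G_i$ on a segment for all $i$, and choose $k-1$ further tangent directions at its initial point. The linearized flow transports them invertibly. At any given time, (15) fails for player $i$ on a set of choices of codimension $n-p_i-k+1$. Hence almost every choice is transversal along the whole segment if $k<n-\max_ip_i$. For $k=n-\max_ip_i$, almost every choice is transversal along a sufficiently short initial segment.

**Remark 2.** Some restriction on the cross weights is necessary. If $R_{ij}=R_{jj}$ and all $Q_i$ coincide, Lemma 1 shows that all $V_i$ coincide. Equation (3) is then the HJB equation of a single optimal control problem, so only optimal trajectories are explained. For the same reason, Theorem 2 has no single-player analogue.

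### C. Data That Constrain the Cost Functions

Let $\Delta_i(x)=T_xE\cap\operatorname{im}G_i(x)$. These are the deviations of player $i$ that remain within the data. If $k>n-p_i$, then $\Delta_i\ne\{0\}$ everywhere.

**Theorem 3.** Fix $R$. Let $Z$ be a nonempty open subset of $E$, and let $Q,Q'\in\mathcal S_R(Z)$.

(a) If $\Delta_i\ne\{0\}$ on $Z$, then $Q'_i-Q_i$ satisfies infinitely many independent linear relations between finitely many point values each. These relations depend only on the data and the dynamics. Thus $\mathcal S_R(Z)$ lies in a uniformly closed affine subspace of infinite codimension.

(b) If $F^*(x)\in\operatorname{im}G_i(x)$ at some $x\in Z$, then $Q'_i(x)=Q_i(x)$.

(c) If $Z$ is connected and the smooth sections of $\Delta_i$, together with their iterated Lie brackets, span $TE$ on $Z$, then $Q'_i=Q_i$ on $Z$.

*Proof.* Let $V,V'$ be the corresponding value functions and put $h=V_i-V'_i$. By (12),
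$$G_i^\top\nabla h=0,\qquad Q'_i-Q_i=\nabla h\cdot F^*\qquad\text{on }Z.\tag{16}$$
This proves (b).

In case (c), the Chow-Rashevskii theorem [19] states that any two points of $Z$ are joined by finitely many integral curves of sections of $\Delta_i$. By (16), $h$ is constant along these curves. It is thus constant on $Z$, and $Q'_i=Q_i$ there.

For (a), restrict to an open subset on which $\Delta_i$ has constant rank. There it has a nonvanishing smooth section. Choose coordinates $(s,z)\in\mathbb R\times\mathbb R^{k-1}$ on $E$ in which this section is $\partial_s$. Then $h=h(z)$ on $E$, and
$$(Q'_i-Q_i)(s,z)=\nabla_zh(z)\cdot F^z(s,z),$$
where $F^z$ is the $z$-component of $F^*$. For fixed $z$ and any $k$ distinct values $s_1,\dots,s_k$, the vectors $F^z(s_l,z)\in\mathbb R^{k-1}$ satisfy a nontrivial linear relation. The numbers $(Q'_i-Q_i)(s_l,z)$ satisfy the same relation. Disjoint sets of points give infinitely many independent relations. ∎

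For finitely many demonstrations, Theorems 2 and 3(b) give an exact criterion. Under Assumptions 1–3, every cost explains $\Gamma$ if and only if the demonstrated velocity never lies in the input range of a single player. Here we use that the argument for (b) is pointwise.

## V. Example

Consider three agents with $\dot x_i=u_i\in\mathbb R^5$ and $R_{ii}=\frac12I$. Let $\pi(x)=-x$ and $W=|x|^2$. This feedback is the FNE of the linear-quadratic game with $Q_i=|x|^2-\ell_i(-x)$ and $V_i=\frac12|x|^2$. The threshold is $n-p_i=10$.

The manifold
$$E=\{x\ne0:\ x_1+x_2+x_3=0\}$$
has dimension ten, is swept out by GT trajectories and satisfies (15). By Theorem 2, a nine-parameter family of demonstrations in $E$, over any prescribed finite time, is reproduced exactly by an FNE of every $Q\in\mathcal Q$. This holds for all cross weights with $0\prec R_{ij}\prec\frac18I$. By Theorem 3(a), any family that sweeps out an eleven-dimensional manifold imposes infinitely many constraints on each $Q_i$.

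A single non-transversal demonstration can be more informative than this nine-parameter family. If $x_2=x_3=0$, then (12) gives $Q_1(x)=\frac12|x|^2$ along the trajectory.

## VI. Conclusion

For games satisfying Assumptions 1–3, local identifiability depends on whether a player can deviate within the data. If no player can, every cost in $\mathcal Q$ explains the demonstrations near the given segments. If player $i$ can do so on an open part of the data, which is automatic above dimension $n-p_i$, the solution set has infinite codimension.

Finitely many transversal segments therefore cannot refute any cost model in this class. Requiring smooth strategies still leaves a uniformly dense solution set. Methods such as [1] obtain smaller sets from such data through additional hypotheses, in particular the value function basis.

The equilibria constructed here can use large and rapidly varying controls away from the data, and they are not unique. Our proof does not cover two players, fewer inputs, vanishing cross weights or demonstrations of infinite duration.

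## References

[1] P. Karg, B. Varga, and S. Hohmann, "Offline and online nonlinear inverse differential games with known and approximated cost and value function structures," arXiv:2411.10297, 2024.

[2] T. L. Molloy, J. Inga Charaja, S. Hohmann, and T. Perez, *Inverse Optimal Control and Inverse Noncooperative Dynamic Game Theory*. Springer, 2022.

[3] P. Karg, A. Kienzle, J. Kaub, B. Varga, and S. Hohmann, "Trustworthiness of optimality condition violation in inverse dynamic game methods based on the minimum principle," arXiv:2402.03157, 2024.

[4] J. Inga, E. Bischoff, T. L. Molloy, M. Flad, and S. Hohmann, "Solution sets for inverse non-cooperative linear-quadratic differential games," *IEEE Control Syst. Lett.*, vol. 3, 2019.

[5] L. Günther, K. Handwerker, F. Thömmes, B. Varga, and S. Hohmann, "Infinite-horizon inverse linear-quadratic differential games with state- and control-dependent noise," arXiv:2608.17939, 2026.

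[6] A. Kumar and P. V. Reddy, "Solution sets for inverse infinite-horizon linear-quadratic descriptor differential games," arXiv:2604.27460, 2026.

[7] J. Li, C.-Y. Chiu, L. Peters, S. Sojoudi, C. Tomlin, and D. Fridovich-Keil, "Cost inference for feedback dynamic games from noisy partial state observations and incomplete trajectories," in *Proc. AAMAS*, 2023.

[8] T. Freihaut and G. Ramponi, "On feasible rewards in multi-agent inverse reinforcement learning," arXiv:2411.15046, 2024.

[9] A. Bergerault, V. Cevher, and N. Mehr, "Matching multiple experts: On the exploitability of multi-agent imitation learning," arXiv:2602.21020, 2026.

[10] R.-A. Dana and L. Montrucchio, "Dynamic complexity in duopoly games," *J. Econ. Theory*, vol. 40, 1986.

[11] D. Fudenberg, D. Levine, and E. Maskin, "The folk theorem with imperfect public information," *Econometrica*, vol. 62, 1994.

[12] S. Tsutsui and K. Mino, "Nonlinear strategies in dynamic duopolistic competition with sticky prices," *J. Econ. Theory*, vol. 52, 1990.

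[13] A. Bressan and F. S. Priuli, "Infinite horizon noncooperative differential games," *J. Differential Equations*, vol. 227, 2006.

[14] A. Bressan, "Noncooperative differential games," *Milan J. Math.*, vol. 79, 2011.

[15] J. Nash, "$C^1$ isometric imbeddings," *Ann. of Math.*, vol. 60, 1954.

[16] N. H. Kuiper, "On $C^1$-isometric imbeddings I, II," *Indag. Math.*, vol. 17, 1955.

[17] M. Gromov, *Partial Differential Relations*. Springer, 1986.

[18] R. A. Freeman and P. V. Kokotović, *Robust Nonlinear Control Design*. Birkhäuser, 1996.

[19] A. A. Agrachev and Y. L. Sachkov, *Control Theory from the Geometric Viewpoint*. Springer, 2004.
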